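\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}

\title{Robust Forcing and the Precision of $p$-adic Optimisations on Boolean Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
T.\ Mihara generalised Baker's forcing method and proved that three $p$-adic optimisations are NP-hard, using Boolean instances which reduce to one $p$-adic digit. We determine to leading order how many digits a $p$-adic neuron can need on Boolean data, even when it may misclassify almost half of the samples. Fix a prime $p$ and an $\varepsilon \in (0,1/2)$. For every positive integer $E \leq \frac{n}{2}\log_p n - O(n \log\log n)$, we construct $O(n)$ labelled points of $\{0,1\}^n$ which a neuron of precision $E$ fits exactly, while every neuron of smaller precision has error at least $1/2-\varepsilon$. Precision $\frac{n}{2}\log_p n + O(n)$ always suffices. We deduce lower bounds for denominators in $p$-adic linear regression and smooth neural networks. For $p=2$, we prove that recognising such a drop in the error is NP-hard under randomised reductions. The same method yields a halfspace and a distribution on $\{0,1\}^n$ for which error below $1/2-\varepsilon$ requires integer weights of size $n^{(1/2-o(1))n}$.
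\end{abstract}

\tableofcontents

\section{Introduction}

Fix a prime number $p$. S.\ Albeverio, A.\ Khrennikov, and B.\ Tirozzi introduced $2$-adic dynamic neural networks in \cite{AKT99} and \cite{KT00}. A neuron of such a network tests whether an affine function of a Boolean input vanishes modulo $2^E$, and $E$ is called its precision. The definition makes sense for every $p$. A.\ F.\ T.\ Martins studied closely related $p$-adic classifiers in \cite{Mar25}.

G.\ D.\ Baker proved the NP-hardness of $2$-adic linear regression by adding repeated samples which force the coefficients into $\{0,1\}$. T.\ Mihara gave an abstract form of this argument in \cite[Theorem 4.2]{Mih26}. He applied it to $p$-adic linear regression, to the $2$-adic dynamic neural network of precision $1$, and to $p$-adic smooth neural networks. His framework replaces a $p$-adic problem by an integer problem with $E$ digits per parameter. All of his hard instances are given by $0/1$ matrices, and all of them have $E=1$. This leaves two questions. How many digits can Boolean samples force? Can one discard most of these digits if an approximate solution is enough?

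For exact solutions, questions of this kind have a long history. Every halfspace on $\{0,1\}^n$ has integer weights of size at most $2^{(n/2)\log n+O(n)}$ \cite{MTT61}. J.\ H\aa stad \cite{Has94} and N.\ Alon and V.\ H.\ V\~u \cite{AV97} showed that this is tight. See \cite{BHPS10} for exact threshold functions, and \cite[Theorem 5.2]{Den26} for binary linear systems of nearly minimal order with a prescribed denominator. We claim no novelty for the fact that an exact solution of a Boolean system can need about $\frac{n}{2}\log n$ bits.

Approximation is a different matter, because a system of about $n$ equations may lose all of its force when one equation is given up. Under the uniform distribution, every halfspace is approximated to any constant error with polynomial weights \cite{DS09}. For general distributions, the closest lower bound known to us is that of I.\ Diakonikolas and R.\ A.\ Servedio \cite[Proposition 44]{DS09}: error $1/(n+2)$ can require weights $2^{\Omega(n)}$.

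We show that, in the worst case, approximation saves only a lower order term. Fix $\varepsilon \in (0,1/2)$, and let $1 \leq E \leq \frac{n}{2}\log_p n - O(n\log\log n)$.
\begin{itemize}
\item[(1)] There are Boolean data with $n$ inputs on which precision $E$ gives error $0$, and every smaller precision gives error at least $1/2-\varepsilon$ (Theorem \ref{main}). A constant neuron has error $1/2$ on these data, and precision beyond $\frac{n}{2}\log_p n+O(n)$ never helps (Proposition \ref{upper}). Thus both the error and the leading term of the precision are optimal.
\item[(2)] On the same data, the integer problems of \cite{Mih26} with at most $E-1-\log_p n$ digits are almost useless. So are the coefficients of linear regression and smooth neural networks with denominators below $p^{E-1}$ (Corollary \ref{consequences}).
\item[(3)] For $p=2$ and $\varepsilon<1/4$, it is NP-hard under randomised reductions to tell whether the error drops from at least $1/2-\varepsilon$ to at most $\varepsilon$ at precision $E$, or stays at least $1/2-\varepsilon$ at every precision. Here $E=E(n)$ is any efficiently computable function in the above range (Theorem \ref{hardness}).
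\item[(4)] There are linearly separable Boolean data on which every halfspace with integer weights at most $2^{(n/2)\log n-O(n\log\log n)}$ has error at least $1/2-\varepsilon$ (Theorem \ref{halfspace}). This improves the error $1/(n+2)$ and the exponent $\Omega(n)$ of \cite{DS09} to their asymptotically optimal values at the same time.
\end{itemize}
The statements (1), (2), and (4) are proved with explicit dependence on $\varepsilon$, and keep their leading term whenever $\varepsilon = n^{-o(1)}$.

Forcing by repetition cannot give these results, since it cannot give a constant share of the samples to each of $n$ equations. Instead, we pack many equations with disjoint supports into each sample, in such a way that any essential deviation from the intended solution violates many of them. The main difficulty is to do so with only $o(n)$ auxiliary variables. We combine Hadamard matrices, which also underlie \cite{Has94} and \cite{AV97}, with three classical ideas: selective families \cite{KG85}, checksums for linear computations \cite{HA84}, and replicated wires \cite{vN56}.

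Notation is fixed in \S\ref{Convention}. In \S\ref{Optimisation}, we recall the models and prove the upper bound. The robust forcing theorem is proved in \S\ref{Forcing}. We derive the lower bounds in \S\ref{Lower}, and the hardness result in \S\ref{Hardness}.

\section{Convention}
\label{Convention}

We write $\log$ for the logarithm to base $2$, $|\cdot|$ for the Euclidean absolute value, and $|\cdot|_p$ for a fixed $p$-adic absolute value. From now on, implied constants depend at most on $p$. For $C>0$, $n \geq 2$, and $\varepsilon \in (0,1/2)$, put
\[
\Phi_C(n,\varepsilon) := \frac{n}{2}\log n - Cn\log\frac{\log n}{\varepsilon}.
\]

{\it Boolean data} with $n$ inputs consist of a finite sequence of samples $(x,y) \in \{0,1\}^n \times \{0,1\}$. They are {\it balanced} if exactly half of the labels $y$ are $1$. The {\it error} of a map $f \colon \{0,1\}^n \to \{0,1\}$ is the fraction of samples with $f(x) \neq y$.

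Let $V$ be a finite set of variables. A {\it form} is an element of $\Z^V$, written as an integer combination of variables. In particular, we identify a variable with a unit vector. A {\it relation} is a form with coefficients in $\{0,1\}$. A {\it system} is a finite list of relations, and a {\it solution} of it is an $a \in \Z^V$ with $a \cdot r=0$ for each relation $r$ in the list. A form has {\it cost at most $c$} over a system if it is an integer combination of the relations with coefficients whose absolute values sum to at most $c$.

A {\it gauge} is a map $\nu \colon \Z^V \to [0,\infty]$ such that
\[
\nu(0)=0, \qquad \nu(-z)=\nu(z), \qquad \nu(z+z') \leq \nu(z)+\nu(z').
\]
A relation $r$ is {\it violated} if $\nu(r)>1$. If $z$ has cost at most $c$ over relations of gauge at most $\tau$, then $\nu(z) \leq c\tau$. We shall use two kinds of gauge: the map which is $0$ on a subgroup of $\Z^V$ and $\infty$ elsewhere, and the map $z \mapsto |\theta \cdot z|$ for a real vector $\theta$.

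\section{$p$-adic Optimisation}
\label{Optimisation}

We recall the three problems of \cite[\S 3]{Mih26}. Let $(x_i,y_i)_{i=0}^{N-1}$ be Boolean data with $n$ inputs.

\begin{exm}[dynamic neural network]
For an integer $E \geq 0$, a {\it neuron of precision $E$} is a map $f_{E,A,b} \colon \{0,1\}^n \to \{0,1\}$, where $(A,b) \in \Zp^n \times \Zp$, defined by
\[
f_{E,A,b}(x)=0 \iff A \cdot x-b \in p^E\Zp.
\]
The loss $\ell^{\mathrm{DNN}}_E(A,b)$ is the number of misclassified samples. For $p=2$, this is the dynamic neural network with one output. Since $f_{E,A,b}=f_{E+1,pA,pb}$, the least loss is non-increasing in $E$.
\end{exm}

\begin{exm}[linear regression]
For $c \in \Qp^n$, the loss is $\ell^{\mathrm{LR}}(c) := \sum_i |y_i-c \cdot x_i|_p$.
\end{exm}

\begin{exm}[smooth neural network]
\label{SNN}
Given clopen sets $U_0,\ldots,U_{n-1} \subset \Zp$ and points $t_i \in \Zp$, the loss of $c \in \Qp^n$ is $\sum_i |y_i-\sum_j c_j 1_{U_j}(t_i)|_p$. The loss $\ell^{\mathrm{LR}}$ of Boolean data has this form. As in the proof of \cite[Theorem 5.6]{Mih26}, take $t_i=i$ and $p^K \geq N$, and let $U_j$ be the union of the balls $i+p^K\Zp$ for which the $j$-th entry of $x_i$ is $1$.
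\end{exm}

Mihara's $(E,D)$-reducibility concerns a set $D$ of parameter vectors with entries in $\{0,\ldots,p^E-1\}$. We need only one of its consequences: if an $(E,D)$-reducible loss has a minimum, then it attains that minimum in $D$.

The following bound is the benchmark for our construction.

\begin{prp}
\label{upper}
If $p^F > 2^n(n+1)^{(n+1)/2}$, then every neuron on $\{0,1\}^n$, of any precision, coincides with a neuron of precision $F$.
\end{prp}

\begin{proof}
Put $H := (n+1)^{(n+1)/2}$. Consider a quotient of $\Zp^{n+1}$ by the span of some vectors with entries in $\{0,\pm1\}$. By the Smith normal form, the order of its torsion submodule divides a non-zero minor of these vectors. By Hadamard's inequality, this order is at most $H$.

Let $f=f_{E,A,b}$. Let $M$ be the quotient of $\Zp^{n+1}$ by the span of the vectors $(x,-1)$ with $f(x)=0$, and write $[x]$ for the class of $(x,-1)$. The vector $p^{-E}(A,b)$ defines a homomorphism $\chi \colon M \to \Qp/\Zp$ such that $\chi([x])=0$ if and only if $f(x)=0$.

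Write $M=T \oplus \Zp^r$ with $\#T \leq H$. Let $\chi' \colon M \to p^{-F}\Zp/\Zp$ agree with $\chi$ on $T$ and be a uniformly random homomorphism on $\Zp^r$. Suppose $f(x)=1$. If $[x] \in T$, then $\chi'([x]) \neq 0$. Otherwise, the free component of $[x]$ is $p^k$ times a primitive vector. The torsion submodule of $M/\Zp[x]$ then has order at least $p^k$, so $p^k \leq H$. Hence
\[
\Pr[\chi'([x])=0] \leq p^{k-F} < 2^{-n}.
\]
Some $\chi'$ is therefore non-zero at every $[x]$ with $f(x)=1$. It is given by a vector $p^{-F}(A',b')$ with $(A',b') \in \Zp^{n+1}$, and $f=f_{F,A',b'}$.
\end{proof}

A {\it halfspace} with weights $\theta \in \R^n$ is the indicator function of $\theta \cdot x>b$ for some $b \in \R$. The next lemma turns distributions into data.

\begin{lmm}
\label{sampling}
Let $\varepsilon \in (0,1/2)$. For any distribution on $\{0,1\}^n \times \{0,1\}$, a sequence of $O(n/\varepsilon^2)$ independent samples has the following property with probability at least $0.99$: for every neuron of every precision, and for every halfspace, the error on the samples is within $\varepsilon/2$ of the probability of misclassification.
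\end{lmm}

\begin{proof}
This holds for any class of VC dimension at most $n+1$ by the uniform convergence theorem \cite{LLS01}. Halfspaces form such a class. Among any $n+2$ vectors $(x,-1)$, there is a $\Zp$-linear dependence with a unit coefficient, so one of them is a $\Zp$-combination of the others. A neuron vanishing at the other points vanishes at this one as well. Thus neurons shatter no set of $n+2$ points.
\end{proof}

\section{Forcing Method}
\label{Forcing}

The following theorem forces an equation $v=mu$, for a very large $m$, by a random family of disjoint relations.

\begin{thm}[robust forcing]
\label{forcing}
There is a constant $C_0=C_0(p)$ with the following property. Let $n,s \geq 2$ and $e \geq 0$ be integers such that $m := p^e$ satisfies
\[
\log m \leq \frac{n}{2}\log n-C_0\,n\log(s\log n).
\]
On a set of $n$ variables, there exist an $a \in \Z^n$ and a random triple $(P,u,v)$, where $P$ is a list of relations and $u,v$ are variables, satisfying the following:
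\begin{itemize}
\item[(1)] The members of $P$ and the variables $u,v$ always have pairwise disjoint supports. Moreover, $a_u=1$, $a_v=m$, and $a \cdot r=0$ for all $r \in P$.
\item[(2)] For every gauge $\nu$, at least one of the following holds:
\begin{itemize}
\item[(i)] With probability at least $1-1/s$, at least $s$ members of $P$ are violated.
\item[(ii)] With probability at least $1-1/s$, we have $\nu(v-mu) \leq 300m$.
\end{itemize}
\end{itemize}
A randomised algorithm running in time polynomial in $n$ constructs, with probability at least $0.99$, a polynomial-time sampler of such a triple.
\end{thm}

The proof rests on three lemmas. The first expresses an integer form by relations.

\begin{lmm}
\label{definition}
Let $z$ be a form whose coefficients have absolute value at most $H$, where $H \geq 1$. One can add $O(\log 2H)$ new variables, including a variable $g$, and $O(\log 2H)$ new relations, so that the following hold:
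\begin{itemize}
\item[(1)] Every integer assignment of the old variables extends to a solution of the new relations.
\item[(2)] The form $g-z$ has cost at most $30H$ over the new relations.
\item[(3)] Each new relation involves at most three variables outside the support of $z$.
\end{itemize}
\end{lmm}

\begin{proof}
Let $d$ be the least integer with $2^d \geq 3H+2$, so $2^d \leq 10H$. Every integer in $[-H,H]$ has a $d$-digit expansion in base $-2$ with digits in $\{0,1\}$. Hence $-z=\sum_{l=0}^{d-1}(-2)^l z_l$, where each $z_l$ is a relation supported in the support of $z$. For $0 \leq l<d$, add variables $g_l,g'_l$ and relations
\[
\rho_l := g_l+g_{l+1}+g'_{l+1}+z_l, \qquad \rho'_l := g'_l+g_{l+1}+g'_{l+1}+z_l,
\]
where all symbols with index $d$ mean $0$. Put $g := g_0$. The assertion (3) is clear, and (1) follows by solving for $g_l$ and $g'_l$ in decreasing order of $l$. Finally,
\[
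\sum_{l=0}^{d-1}(-2)^l(\rho_l+\rho_{l+1}-\rho'_{l+1}) = \sum_{l=0}^{d-1}(-2)^l(g_l+2g_{l+1}+z_l) = g-z,
\]
so $g-z$ has cost at most $3 \cdot 2^d \leq 30H$.
\end{proof}

We call this operation {\it defining $g$ by $z$}. The second lemma bounds all the forms in a list when most of the forms and most of their checksums are bounded. Its proof uses a variant of the random selective families of \cite{KG85}.

\begin{lmm}
\label{checksum}
Let $1 \leq w \leq k$ be integers with $k \geq 2$. There is a list $\mathcal{J}$ of $O(w\log^2k)$ subsets of $\{0,\ldots,k-1\}$ with the following property. Let $\nu$ be a gauge, $z_0,\ldots,z_{k-1}$ forms, and $\tau \in (0,\infty)$. Suppose that $\nu(z_i)>\tau$ for fewer than $w$ indices $i$, and that $\nu(\sum_{i \in J}z_i)>\tau$ for fewer than $w$ members $J$ of $\mathcal{J}$. Then
\[
\nu(z_i) \leq k^{\lceil\log k\rceil}\tau \qquad (0 \leq i<k).
\]
A random list, generated in time polynomial in $k$, has this property with probability at least $1-1/k$.
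\end{lmm}

\begin{proof}
Put $T := \lceil 200w\ln(2k+1)\rceil$. For each $l \in \{1,2,4,\ldots\}$ with $l \leq k$, take $T$ independent random sets, each of which is the set of values of $l$ independent uniform draws from $\{0,\ldots,k-1\}$.

Consider sets $Z' \subset Z$ with $1 \leq \#Z \leq w$ and $\#Z' \geq \#Z/2$. Say that $J$ {\it selects} $(Z,Z')$ if $J \cap Z$ is a single element and that element lies in $Z'$. Choose $l$ with $k/(2\#Z)<l \leq k/\#Z$. Each of the corresponding $T$ sets selects $(Z,Z')$ with probability at least
\[
l\,\frac{\#Z'}{k}\Bigl(1-\frac{\#Z}{k}\Bigr)^{l-1} \geq \frac14\Bigl(1-\frac1l\Bigr)^{l-1} \geq \frac1{12},
\]
where $0^0=1$. By the Chernoff bound, the probability that fewer than $T/24$ of them do so is at most $\exp(-T/96) \leq (2k+1)^{-2w}$. There are at most $(2k+1)^w$ pairs, and $T/24 \geq w$. Thus, with probability at least $1-1/k$, every pair is selected by at least $w$ members of the list. Fix such a list.

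Put $Z_j := \{i : \nu(z_i)>k^j\tau\}$, so that $\#Z_0<w$. Suppose that $Z_j \neq \emptyset$ and $\#Z_{j+1} \geq \#Z_j/2$. Then some $J$ selects $(Z_j,Z_{j+1})$ and satisfies $\nu(\sum_{i \in J}z_i) \leq \tau$. The unique $i \in J \cap Z_j$ satisfies
\[
\nu(z_i) \leq \tau+(k-1)k^j\tau \leq k^{j+1}\tau,
\]
contradicting $i \in Z_{j+1}$. Hence $\#Z_{j+1} \leq \#Z_j/2$ for all $j$, and $Z_{\lceil\log k\rceil}$ is empty.
\end{proof}

The third lemma provides a multiplier which uses asymptotically the least possible number of variables and tolerates a small fraction of violations.

\begin{lmm}
\label{multiplier}
There is an absolute constant $c \in (0,1/2]$ with the following property. Let $h \geq 8$ be a power of $2$, and let $m$ be an integer with $1 \leq m<(h/4)^h$. There is a system on at most $2h+O(h/\log h)$ variables, including variables $\alpha$ and $\beta$, such that the following hold:
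\begin{itemize}
\item[(1)] It has a solution with $\alpha=1$ and $\beta=m$.
\item[(2)] For any gauge $\nu$, if the fraction of violated relations is less than $c/\log^4h$, then $\nu(\beta-m\alpha) \leq 2^{O(\log^2h)}m$.
\end{itemize}
\end{lmm}

\begin{proof}
Put $q := h/4$. Number the non-zero vectors of $\F_2^{\log h}$ by $0,\ldots,h-2$, and let $B_{ij} \in \{0,1\}$ be the inner product of the $i$-th and $j$-th vectors modulo $2$. Over $\Z$, the matrix $B^2$ has diagonal entries $2q$ and off-diagonal entries $q$.

Take variables $\alpha_0,\ldots,\alpha_{h-1}$ and $\omega_0,\ldots,\omega_{h-2}$, and put $\alpha := \alpha_0$. Define $\sigma$ by $q\sum_{j=0}^{h-2}\alpha_j$. Write $m=\sum_{j=0}^{h-1}d_jq^j$ with $0 \leq d_j<q$, and define $\beta$ by $\sum_j d_j\alpha_j$. For $0 \leq i \leq h-2$, add the relations
\[
\lambda_i := \omega_i+\sum_{j=0}^{h-2}B_{ij}\alpha_j, \qquad \lambda'_i := \alpha_{i+1}+\sigma+\sum_{j=0}^{h-2}B_{ij}\omega_j.
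\]
Call the resulting system the base system. It has $2h+O(\log h)$ variables and $k=2h+O(\log h)$ relations $r_0,\ldots,r_{k-1}$. The formula for $B^2$ gives
\begin{equation}
\label{shift}
\alpha_{i+1}-q\alpha_i = \lambda'_i-\sum_{j=0}^{h-2}B_{ij}\lambda_j-\Bigl(\sigma-q\sum_{j=0}^{h-2}\alpha_j\Bigr).
\end{equation}
Assign $q^j$ to $\alpha_j$, and solve the relations $\lambda_i$ and the defining relations. By (\ref{shift}), this also solves the $\lambda'_i$. The variable $\beta$ receives the value $m$.

By (\ref{shift}), each $\alpha_{i+1}-q\alpha_i$ has cost $O(h)$. Thus $\alpha_j-q^j\alpha$ has cost $O(hq^j)$, and
\[
\beta-m\alpha = \Bigl(\beta-\sum_j d_j\alpha_j\Bigr)+\sum_j d_j(\alpha_j-q^j\alpha)
\]
has cost $O(hm)$ over the base system.

Now apply Lemma \ref{checksum} with $w := \lceil h/\log^4h\rceil$. For each $J \in \mathcal{J}$, define a variable $g_J$ by $\sum_{i \in J}r_i$, and add the one-variable relation $g_J$. The coefficients of these sums are at most $k$. Hence we have added $O(w\log^3h)=O(h/\log h)$ variables and relations. The above solution extends with $g_J=0$, which proves (1).

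There are $O(h)$ relations in total. For a small enough $c$, the hypothesis of (2) therefore implies that fewer than $w$ of them are violated. If no relation added for $J$ is violated, then $\nu(\sum_{i \in J}r_i) \leq 30k+1$. Lemma \ref{checksum} with $\tau=31k$ now gives $\nu(r_i) \leq 2^{O(\log^2h)}$ for every $i$. The cost bound for $\beta-m\alpha$ proves (2).
\end{proof}

We shall connect many multipliers in series, and check sums of their inputs and outputs with a few further multipliers. Only the values passed between multipliers are replicated, so the replication uses few variables.

\begin{proof}[Proof of Theorem \ref{forcing}]
{\it Parameters.} Put $t := \lceil s\log n\rceil$. Since $m \geq 1$, the hypothesis gives $n \geq (s\log n)^{2C_0}$. Hence $n \geq t^{C_0}$ and $t \geq \log n \geq 2C_0$. No implied constant below depends on $C_0$. Taking $C_0$ large, we may thus assume that $n \geq t^{100}$ and that $t$ exceeds any required constant.

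Let $h$ be the power of $2$ with $n/t^8 \leq h<2n/t^8$. Let $\kappa=2h+O(h/\log h)$ be the bound on the number of variables in Lemma \ref{multiplier}, so $2h \leq \kappa \leq 3h$. Put
\[
L := \lfloor(1-1/t)n/\kappa\rfloor.
\]
Then $t^7 \leq L \leq t^8$ and $hL \geq \frac{n}{2}(1-O(1/\log n))$. For large $C_0$, it follows that
\begin{equation}
\label{capacity}
hL\log(h/4) \geq \frac{n}{2}\log n-O(n\log t) > \log m.
\end{equation}
If $e \geq L$, write $e=Le_0+e_1$ with $e_0 \geq 0$ and $L \leq e_1<2L$. If $e<L$, put $e_0 := 0$ and $e_1 := e$. Set $m_0 := p^{e_0}$ and $m_1 := p^{e_1}$. Then $m=m_0^Lm_1$, and $m_0<(h/4)^h$ by (\ref{capacity}).

Take a list $\mathcal{J}$ from Lemma \ref{checksum} for $(k,w)=(L,t^5)$. It has at most $t^6$ members.

\medskip\noindent
{\it Registers.} We build an auxiliary system, whose variables we call registers. Start with $\Rin$ and $R_1,\ldots,R_L$, and define $R_0$ by $m_1\Rin$. For each $J \in \mathcal{J}$, define $S_J$ by $\sum_{i \in J}R_i$ and $S'_J$ by $\sum_{i \in J}R_{i+1}$. If a register $R$ occurs in no relation, add a register $\bar R$ and the relation $R+\bar R$. There are $O(L) \leq t^9$ registers, and at most $t^9$ register relations. Put $\Rout := R_L$ if $e \geq L$, and $\Rout := R_0$ otherwise.

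This system has a solution with $\Rin=1$ and $R_i=m_1m_0^i$. In this solution, $\Rout=m$ and $S'_J=m_0S_J$.

\medskip\noindent
{\it Variables.} For each register, take $t^{64}$ variables, called its copies. To each of the pairs
\[
(R_i,R_{i+1}) \quad (0 \leq i<L), \qquad (S_J,S'_J) \quad (J \in \mathcal{J}),
\]
attach the multiplier of Lemma \ref{multiplier} for $(h,m_0)$, on its own new variables. The total number of copies and multiplier variables is at most
\[
t^{73}+L\kappa+3t^6h \leq \frac{n}{t^2}+\Bigl(1-\frac1t\Bigr)n+\frac{6n}{t^2} \leq n.
\]
Add unused variables to reach $n$.

We define $a$ as follows. Each copy receives the value of its register. The multiplier attached to $(R,R')$ receives the solution in Lemma \ref{multiplier} (1), multiplied by minus the value of $R$. Its variables $\alpha$ and $\beta$ thus receive minus the values of $R$ and $R'$. Unused variables receive $0$.

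\medskip\noindent
{\it The random triple.} We draw the following relations, called tests. All choices are independent and uniform.
\begin{itemize}
\item For each register relation, draw $t^{12}$ tests. Each is obtained by replacing every register in the relation by a random copy.
\item For each multiplier, attached to $(R,R')$ say, draw one test. With probability $1/3$ each, it is a random relation of the multiplier, or $\alpha$ plus a random copy of $R$, or $\beta$ plus a random copy of $R'$.
\end{itemize}
Let $u$ be a random copy of $\Rin$, and $v$ a random copy of $\Rout$. If some copy has been drawn twice, counting $u$ and $v$, let $P$ be empty. Otherwise, let $P$ be the list of all tests.

Every test is orthogonal to $a$, and each multiplier contributes only one test. Hence (1) holds. At most $t^{31}$ copies are drawn, so a repetition has probability at most $t^{62}/t^{64} \leq 1/(2s)$.

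\medskip\noindent
{\it Many violations.} Fix a gauge $\nu$, and let $\mu$ be the expected number of violated tests. The tests are independent, so the variance of this number is at most $\mu$. If $\mu \geq 8s$, Chebyshev's inequality shows that fewer than $s$ tests are violated with probability at most $4/\mu \leq 1/(2s)$. Together with the bound on repetitions, this gives (i). We assume $\mu<8s$ from now on, and prove (ii).

\medskip\noindent
{\it Decoding the registers.} A test of a given register relation is violated with probability less than $8s/t^{12} \leq \gamma := t^{-10}$. For each register $R$, choose a register relation containing it. By averaging, we can fix copies of the other registers in this relation so that at least a fraction $1-\gamma$ of the copies of $R$ give a test which is not violated. Call these copies of $R$ typical, and choose one of them, $R^*$. The difference of two typical copies of $R$ has gauge at most $2$.

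Extend $R \mapsto R^*$ linearly, and put $\nu^*(z) := \nu(z^*)$. This is a gauge on forms in the registers. Let $r$ be a register relation involving $b$ registers. Since $(b+1)\gamma<1$, some possible test of $r$ uses only typical copies and is not violated. Therefore
\begin{equation}
\label{register}
\nu^*(r) \leq 2b+1.
\end{equation}
The relations defining $R_0$ have $b \leq 4$, so Lemma \ref{definition} gives
\begin{equation}
\label{initial}
\nu^*(R_0-m_1\Rin) \leq 270m_1.
\end{equation}

\medskip\noindent
{\it Decoding the multipliers.} Call a multiplier good if its test is violated with probability less than $\delta := c/(3\log^4n)$. At most $8s/\delta<t^5$ multipliers are not good.

Consider a good multiplier attached to $(R,R')$. Lemma \ref{multiplier} (2) applies to it. Moreover, fewer than half of the copies of $R$ give a violated test with $\alpha$. Some typical copy therefore gives a test which is not violated, and $\nu(\alpha+R^*) \leq 3$. In the same way, $\nu(\beta+(R')^*) \leq 3$. Hence
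\begin{equation}
\label{good}
\nu^*(R'-m_0R) \leq 3+3m_0+\nu(\beta-m_0\alpha) \leq 2^{O(\log^2n)}m_0.
\end{equation}

Put $z_i := R_{i+1}-m_0R_i$ for $0 \leq i<L$. For $J \in \mathcal{J}$, we have
\[
\sum_{i \in J}z_i = (S'_J-m_0S_J)-\Bigl(S'_J-\sum_{i \in J}R_{i+1}\Bigr)+m_0\Bigl(S_J-\sum_{i \in J}R_i\Bigr).
\]
By (\ref{register}) and Lemma \ref{definition}, the last two terms have gauge $O(t^9m_0)$. Thus (\ref{good}) provides a $\tau=2^{O(\log^2n)}m_0$ which bounds $\nu^*(z_i)$ and $\nu^*(\sum_{i \in J}z_i)$ whenever the corresponding multiplier is good. There are fewer than $t^5$ exceptions. By Lemma \ref{checksum}, we obtain $\nu^*(z_i) \leq 2^{O(\log^2n)}m_0$ for {\it every} $i$. Since $L \geq \log^7n$, it follows that
\[
\nu^*(R_L-m_0^LR_0) \leq \sum_{i=0}^{L-1}m_0^{L-1-i}\nu^*(z_i) \leq 2^{O(\log^2n)}m_0^L \leq 2^Lm_0^L.
\]
If $e \geq L$, then $2^L \leq m_1$, and this bound together with (\ref{initial}) gives
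\[
\nu^*(\Rout-m\Rin) \leq 271m.
\]
If $e<L$, the same inequality follows from (\ref{initial}) alone. With probability at least $1-2\gamma \geq 1-1/s$, both $u$ and $v$ are typical. In that event, $\nu(v-mu) \leq 271m+2+2m \leq 300m$. This proves (ii).

Finally, all integers in the construction have $O(n\log n)$ bits. The construction is explicit apart from two lists given by Lemma \ref{checksum}: the list $\mathcal{J}$, and one list shared by all the multipliers. Both random choices succeed with probability at least $1-1/L-1/h \geq 0.99$.
\end{proof}

\section{Lower Bounds for Precision}
\label{Lower}

\begin{thm}[necessity of the last digit]
\label{main}
There is a constant $C=C(p)$ with the following property. Let $n \geq 2$, $\varepsilon \in (0,1/2)$, and $E \geq 1$ satisfy $E\log p \leq \Phi_C(n,\varepsilon)$. Then there are balanced Boolean data with $n$ inputs and $O(n/\varepsilon^2)$ samples such that the following hold:
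\begin{itemize}
\item[(1)] Some $a \in \Z^n$ satisfies $a \cdot x=p^{E-1}y$ for every sample $(x,y)$. In particular, $f_{E,a,0}$ has error $0$.
\item[(2)] Every neuron of precision less than $E$ has error in $[1/2-\varepsilon,\,1/2+\varepsilon]$.
\end{itemize}
\end{thm}

Two lemmas are needed. The first is proved by the Fourier method for Littlewood--Offord inequalities, as in \cite{Hal77}.

\begin{lmm}
\label{smoothing}
Let $G$ be a finite cyclic group, and let $g,g_1,\ldots,g_k \in G$. Suppose that $g$ is a multiple of $g_i$ for at least $s \geq 1$ indices $i$. Put $S := \sum_i\xi_ig_i$, where the $\xi_i \in \{0,1\}$ are independent and uniform. Then for every $b \in G$,
\[
\bigl|\Pr[S=b]-\Pr[S+g=b]\bigr| \leq 2/\sqrt{s}.
\]
\end{lmm}

\begin{proof}
We may assume that $g$ is a multiple of each of $g_1,\ldots,g_s$. A character $\psi$ of $G$ with $\psi(g) \neq 1$ then has $\psi(g_i) \neq 1$ for all $i \leq s$. By Fourier inversion and H\"older's inequality, the difference is at most
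\[
\frac{2}{\#G}\sum_{\psi(g) \neq 1}\prod_{i=1}^s\Bigl|\frac{1+\psi(g_i)}{2}\Bigr|
\leq 2\prod_{i=1}^s\Biggl(\frac{1}{\#G}\sum_{\psi(g_i) \neq 1}\Bigl|\frac{1+\psi(g_i)}{2}\Bigr|^s\Biggr)^{1/s}.
\]
If $g_i$ has order $d$, the expression in the $i$-th bracket equals
\[
\frac1d\sum_{j=1}^{d-1}\Bigl|\cos\frac{\pi j}{d}\Bigr|^s
\leq \frac2d\sum_{j \geq 1}\exp\Bigl(-\frac{\pi^2sj^2}{2d^2}\Bigr)
\leq 2\int_0^\infty\exp\Bigl(-\frac{\pi^2sx^2}{2}\Bigr)dx \leq \frac1{\sqrt{s}}.
\]
Here we used $\cos x \leq \exp(-x^2/2)$ for $0 \leq x \leq \pi/2$.
\end{proof}

In the rest of this section, put $s := \lceil(2000/\varepsilon)^2\rceil$. Then $\log(s\log n)=O(\log(\varepsilon^{-1}\log n))$. We fix $C=C(p)$ so large that the hypothesis of Theorem \ref{forcing} holds whenever $\log m \leq \Phi_C(n,\varepsilon)+2$.

\begin{lmm}
\label{distributions}
Under the hypothesis of Theorem \ref{main}, there are an $a \in \Z^n$ and random vectors $x^0,x^1 \in \{0,1\}^n$ such that $a \cdot x^y=p^{E-1}y$ for $y \in \{0,1\}$, and
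\[
\bigl|\Pr[f(x^0)=0]-\Pr[f(x^1)=0]\bigr| \leq \varepsilon
\]
for every neuron $f$ of precision less than $E$.
\end{lmm}

\begin{proof}
Apply Theorem \ref{forcing} with $m=p^{E-1}$. Given $(P,u,v)$, take independent uniform bits $\xi_r$, and put
\[
x^0 := \sum_{r \in P}\xi_r r, \qquad x^1 := x^0+v.
\]
By Theorem \ref{forcing} (1), these are Boolean vectors with $a \cdot x^y=my$.

Let $f=f_{E',A,b}$ with $E'<E$. Put $G := \Z/p^{E'}\Z$, and let $\theta \colon \Z^n \to G$ be the homomorphism given by $A$. Note that $mG=0$. The subgroups of $G$ form a chain, so there is a smallest subgroup $G_1$ with
\[
\Pr[\theta(v) \in G_1] \geq 1-1/s.
\]
If $G_1=0$, then $f(x^0)=f(x^1)$ with probability at least $1-1/s$, and we are done.

Otherwise, let $\nu$ be the gauge which is $0$ on $\theta^{-1}(pG_1)$ and $\infty$ elsewhere. Since $\theta(v-mu)=\theta(v)$, the alternative (ii) would contradict the minimality of $G_1$. Hence (i) holds. An element of $G$ outside $pG_1$ generates a subgroup containing $G_1$. Therefore, with probability at least $1-2/s$, the element $\theta(v)$ is a multiple of $\theta(r)$ for at least $s$ members $r$ of $P$. Condition on $(P,u,v)$ and apply Lemma \ref{smoothing}. The difference in the assertion is at most $2/s+2/\sqrt{s} \leq \varepsilon$.
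\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take equally many independent samples of $(x^0,0)$ and of $(x^1,1)$. The assertion (1) always holds. For a neuron of precision less than $E$, the average of the two probabilities of misclassification is within $\varepsilon/2$ of $1/2$ by Lemma \ref{distributions}. Applying Lemma \ref{sampling} to each half of the data, we obtain (2) with positive probability from $O(n/\varepsilon^2)$ samples.
\end{proof}

We now state the consequences for the three optimisations of \cite{Mih26}.

\begin{crl}
\label{consequences}
Consider the data of Theorem \ref{main}, and let $N$ be the number of samples.
\begin{itemize}
\item[(1)] Let $E'$ be an integer with $0 \leq E' \leq E-1-\log_pn$. The loss $\ell^{\mathrm{DNN}}_E$ has minimum $0$, but is at least $(1/2-\varepsilon)N$ on $\{0,\ldots,p^{E'}-1\}^{n+1}$. In particular, it is not $(E',D)$-reducible for any $D$.
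\item[(2)] Let $E \geq 2$. The loss $\ell^{\mathrm{LR}}$ vanishes at a point of $p^{-(E-1)}\Z^n$, but is at least $(1/2-\varepsilon)N$ on $p^{-(E-2)}\Zp^n$, whereas $\ell^{\mathrm{LR}}(0)=N/2$. The same holds for the smooth neural network of Example \ref{SNN}.
\end{itemize}
\end{crl}

\begin{proof}
(1) For parameters in the given range, $|A \cdot x-b|<np^{E'} \leq p^{E-1}$ on $\{0,1\}^n$. Divisibility of this integer by $p^E$ and by $p^{E-1}$ are both equivalent to its vanishing. Thus $f_{E,A,b}=f_{E-1,A,b}$, and Theorem \ref{main} (2) applies.

(2) The loss vanishes at $p^{-(E-1)}a$. Let $c \in p^{-(E-2)}\Zp^n$, and put $f := f_{E-1,\,p^{E-2}c,\,0}$. Then $f(x)=0$ if and only if $|c \cdot x|_p<1$. Every sample misclassified by $f$ therefore has $|y-c \cdot x|_p \geq 1$, and Theorem \ref{main} (2) applies again.
\end{proof}

The leading term in (2) is also optimal. Indeed, by Cramer's rule and Hadamard's inequality, Boolean data with an exact linear fit have one with common denominator at most $n^{n/2}$.

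Replacing the gauge by an Archimedean one, we obtain an approximate version of the theorems of \cite{Has94} and \cite{AV97}.

\begin{thm}[weights of approximating halfspaces]
\label{halfspace}
Let $C=C(2)$. Suppose that $n \geq 2$, $\varepsilon \in (0,1/2)$, and $W \geq 1$ satisfy $\log W \leq \Phi_C(n,\varepsilon)$. Then there are balanced Boolean data with $n$ inputs and $O(n/\varepsilon^2)$ samples on which some halfspace has error $0$, while every halfspace with integer weights of absolute value at most $W$ has error at least $1/2-\varepsilon$.
\end{thm}

\begin{proof}
Let $m$ be the power of $2$ with $2W \leq m<4W$, and apply Theorem \ref{forcing}. Put $x^0 := \sum_{r \in P}\xi_r r$ as before, but now put $x^1 := x^0+u$. Since $a \cdot x^y=y$, the halfspace $a \cdot x>1/2$ classifies $(x^y,y)$ correctly.

Let $f$ be a halfspace with weights $\theta \in \Z^n$ bounded by $W$. Let $g$ be the least non-negative integer with $\Pr[|\theta_u| \leq g] \geq 1-1/s$. If $g=0$, then $\Pr[f(x^0) \neq f(x^1)] \leq 1/s$.

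Suppose $g \geq 1$, and consider the gauge $\nu(z) := 1200|\theta \cdot z|/g$. By the minimality of $g$, we have $\Pr[|\theta_u| \geq g]>1/s$. If (ii) held, some outcome would satisfy both $|\theta_u| \geq g$ and $|\theta_v-m\theta_u| \leq mg/4$. This would give $|\theta_v| \geq 3m/4>W$. Hence (i) holds. With probability at least $1-2/s$, we therefore have $|\theta_u| \leq g$, and $|\theta \cdot r|>g/1200$ for at least $s$ members $r$ of $P$.

Condition on such a triple. We use the inequality of Erd\H{o}s \cite{Erd45}: a uniformly random subset sum of $s$ real numbers of absolute value greater than $\lambda$ lies in a given closed interval of length $\lambda$ with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor} \leq 1/\sqrt{s}$. The event $f(x^0) \neq f(x^1)$ confines $\theta \cdot x^0$ to a fixed interval of length at most $g$, which is covered by $1200$ intervals of length $g/1200$. Consequently,
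\[
\Pr[f(x^0) \neq f(x^1)] \leq 2/s+1200/\sqrt{s} \leq \varepsilon.
\]
We conclude by sampling, exactly as in the proof of Theorem \ref{main}.
\end{proof}

\section{NP-hardness}
\label{Hardness}

In this section, $p=2$ and $C=C(2)$. Mihara's theorem \cite[Theorem 5.4]{Mih26} places an NP-hard problem in the first digit of a neuron. We place one in the $E$-th digit, on data for which all smaller precisions are almost useless. Unlike the reduction in \cite{Mih26}, ours is randomised.

\begin{thm}[hardness of the last digit]
\label{hardness}
Fix $\varepsilon \in (0,1/4)$. Let $E(n)$ be an integer computable in time polynomial in $n$, with $1 \leq E(n) \leq \Phi_{C+1}(n,\varepsilon)$ for all large $n$. Given Boolean data with $n$ inputs, it is NP-hard under randomised polynomial-time reductions with bounded error to distinguish the following cases:
\begin{itemize}
\item[(a)] Some neuron of precision $E(n)$ has error at most $\varepsilon$, and every neuron of smaller precision has error at least $1/2-\varepsilon$.
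\item[(b)] Every neuron of every precision has error at least $1/2-\varepsilon$.
\end{itemize}
\end{thm}

By Proposition \ref{upper}, the case (a) cannot occur once $E(n)$ exceeds $\frac{n}{2}\log n+O(n)$. Thus the range of $E(n)$ is optimal to leading order.

\begin{proof}
We use H\aa stad's theorem \cite{Has01}. For every $\eta>0$, given linear equations over $\F_2$ with three distinct variables each, it is NP-hard to distinguish whether some assignment satisfies a fraction at least $1-\eta$ of them, or every assignment satisfies a fraction at most $1/2+\eta$. We take $\eta$ to be a sufficiently small constant multiple of $\varepsilon$.

Let the instance have $k$ variables, where we may assume $k$ large. Put $n := k^2$ and $E := E(n)$. Then $E \leq \Phi_C(n-k,\varepsilon)$, so Lemma \ref{distributions} gives $a$, $x^0$, and $x^1$ on $n-k$ coordinates. Choose a random equation $z \cdot \sigma=c$ of the instance, where $z \in \{0,1\}^k$ has three non-zero entries. Independently, choose a uniform bit $j$ and the vector $x^j$. Form the sample
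\[
\bigl((x^j,z),\ j+c \bmod 2\bigr).
\]
We estimate probabilities of misclassification under this distribution.

Consider first a neuron of precision less than $E$. Once the equation is fixed, it is a neuron of the same precision in $x^j$, and the label is either always $j$ or always $1-j$. By Lemma \ref{distributions}, it errs with probability at least $1/2-\varepsilon/2$.

If $\sigma \in \{0,1\}^k$ satisfies a fraction at least $1-\eta$ of the equations, take precision $E$, $A=(a,2^{E-1}\sigma)$, and $b=0$. This neuron outputs $j+z \cdot \sigma \bmod 2$, and errs with probability at most $\eta \leq \varepsilon/2$.

Suppose instead that every assignment satisfies a fraction at most $1/2+\eta$. Put
\[
Q(\zeta) := \Ex\Bigl[(-1)^c\prod_{i:\,z_i=1}\zeta_i\Bigr].
\]
This is a multilinear homogeneous cubic which is at most $2\eta$ on $\{\pm1\}^k$. Being odd and multilinear, it satisfies $|Q| \leq 2\eta$ on $[-1,1]^k$. For $\zeta',\zeta'' \in [-1,1]^k$, the polynomial $\lambda \mapsto Q(\zeta'+\lambda\zeta'')$ has degree at most $3$ and is bounded by $16\eta$ on $[-1,1]$. By interpolation, its value at $\sqrt{-1}$ is $O(\eta)$. Hence $|Q(\zeta)|=O(\eta)$ whenever all the $\zeta_i$ are complex numbers of absolute value $1$.

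Let $f$ be a neuron of any precision $F$, with parameters $((A,A'),b)$. The label is uniform, so $f$ errs with probability
\[
\frac12-\Ex\bigl[(-1)^{j+c}(1-f(x^j,z))\bigr].
\]
By Fourier inversion and independence, the expectation equals
\[
2^{-F}\sum_\psi\psi(-b)\,\Ex\bigl[(-1)^j\psi(A \cdot x^j)\bigr]\,Q\bigl((\psi(A'_i))_i\bigr),
\]
where $\psi$ runs through the characters of $\Z/2^F\Z$. This is $O(\eta)$, uniformly in $F$. For small enough $\eta$, the neuron thus errs with probability at least $1/2-\varepsilon/2$.

The reduction constructs the sampler of Theorem \ref{forcing} and outputs $O(n/\varepsilon^2)$ independent samples. By Lemma \ref{sampling}, with probability at least $0.98$ the output satisfies (a) in the first case of H\aa stad's theorem and (b) in the second.
\end{proof}

\end{document}
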